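# Word Recovery under Euclidean Privacy: Laplace Noise Is Optimal among Vocabulary-Oblivious Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fernandes, Dras and McIver obfuscate a bag-of-words by adding $n$-dimensional Laplace noise to each word embedding and rounding the result back to a word. Only the rounding consults the vocabulary. We ask what could be gained from any other noise step that is $\epsilon$-private for the Euclidean metric and is chosen without seeing the vocabulary. For the probability of recovering the word, nothing can be gained. In every dimension, for every finite vocabulary and every prior, Laplace noise is exactly optimal in the worst case over rigid motions of the vocabulary. The proof uses a maximum principle in Minkowski space. We deduce that the best worst-case Earth Mover's error of such word-by-word mechanisms on $V$ words is $(2+o(1))\sqrt{n\ln V}/\epsilon$, when $V\to\infty$ and $\ln V=o(n)$. We also show that multiplying $\epsilon$ by $\Theta(\sqrt n)$ is sufficient, and in general necessary, for Laplace noise to match the recovery probability of mechanisms tailored to the vocabulary. An example shows that exact optimality for every prior does not extend to expected distance.

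## 1 Introduction

A common way to release a sensitive text is to replace each of its words by a random word of similar meaning. Fernandes, Dras and McIver [7] gave this practice a formal guarantee, based on metric differential privacy [5]. They embed each word in $\mathbb R^n$, add noise with density proportional to $e^{-\epsilon\|z\|}$, and return the nearest word. On documents of $N$ words the result is $\epsilon N$-private for the Earth Mover's metric.

The noise in this design is *oblivious*: it is defined on all of $\mathbb R^n$ and does not depend on where the words lie. Many other oblivious mechanisms are equally private. They may be non-additive, favour some directions, or output something other than a vector. On the line, the Laplace mechanism is known to be optimal for every prior [8, 11]. In higher dimensions that statement is false, since a mechanism can spend its whole budget on the direction separating two particular words.

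To do so, however, it has to know that direction. Rotating or translating an embedding changes no distance between words, and hence neither the privacy requirement nor the Earth Mover's metric. This suggests the following question.

> Fix the distances between words, and their frequencies. Can an oblivious mechanism preserve words better than Laplace noise however the vocabulary is placed in $\mathbb R^n$?

We prove that it cannot, and we determine what obliviousness costs.

**Recovery.** For every dimension, vocabulary, prior and $m$, Laplace noise maximises the probability of recovering the word within $m$ guesses, in the worst case over placements (Thm. 1). In particular it is optimal among all spherically symmetric additive noises, at every placement.

**Earth Mover's utility.** If $V\to\infty$ and $\ln V=o(n)$, every oblivious noise applied word by word has worst-case error at least $(2-o(1))\sqrt{n\ln V}/\epsilon$ on some $V$-word vocabulary, whatever the rounding. Laplace noise with suitable rounding attains this (Thm. 4).

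**Tailoring.** Laplace noise with parameter $\sqrt{2\pi n}\,\epsilon$ recovers the word at least as often as any $\epsilon$-private mechanism designed for the given vocabulary and prior. The order $\sqrt n$ cannot be reduced (Thm. 5).

In §2 we define vocabularies and recovery. In §3 we give the main theorem, and extend it to whole-document mechanisms when the words are chosen and placed independently. In §4 we bound the Earth Mover's error and show where exact optimality stops, and in §5 we treat tailored mechanisms. The longer proofs are in Appendix A.

We write $\mathbb D\mathcal Y$ for the probability distributions on a measurable space $\mathcal Y$, and $K(x)(Z)$ for the probability that mechanism $K$ maps $x$ into $Z$. The norm $\|\cdot\|$ is Euclidean, $\epsilon>0$, and a random rotation $U$ is always Haar distributed on $SO(n)$.

## 2 Vocabularies, rounding and word recovery

**Definition 1.** A *vocabulary* is a tuple $w=(w_1,\dots,w_V)$ of points of $\mathbb R^n$, and a *prior* is a probability vector $p=(p_1,\dots,p_V)$. A *placement* of $w$ is a tuple $a+Uw=(a+Uw_i)_i$ with $a\in\mathbb R^n$ and $U\in SO(n)$.

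**Definition 2.** For $\mathcal X\subseteq\mathbb R^n$, a mechanism $K:\mathcal X\to\mathbb D\mathcal Y$ is *$\epsilon$-private* if
$$K(x)(Z)\le e^{\epsilon\|x-x'\|}K(x')(Z)\qquad\text{for all }x,x'\in\mathcal X\text{ and measurable }Z.$$
An *oblivious* mechanism has $\mathcal X=\mathbb R^n$ and is chosen before the placement. A *tailored* mechanism is chosen afterwards, and need only be defined on the words. A *rounding* is any randomised map from $\mathcal Y$ to the words; it may always depend on the placement.

We call $K$ *isotropic* if each rigid motion of its input amounts to a relabelling of its outputs. Adding spherically symmetric noise is an example. We call a positive function $k$ *$\epsilon$-regular* if $\ln k$ is $\epsilon$-Lipschitz.

**Lemma 1.** If $K$ is $\epsilon$-private on $\mathbb R^n$, then $K(x)(Z)=\int_Zk_y(x)\,d\mu(y)$, where $\mu=K(0)$, the density is jointly measurable, and each $k_y$ is $\epsilon$-regular. The same holds for any norm on a finite-dimensional space.

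*Proof.* Choose Radon–Nikodym derivatives for the rational points $x$. Outside a single null set of $y$ they are $\epsilon$-regular on those points, so they extend by continuity. Put $k_y=1$ on the null set. Both sides of the identity are continuous in $x$, and they agree at rational points. ∎

Our first measure of utility is the $m$-tries vulnerability of quantitative information flow [1]. For $m\ge1$ and a nonnegative vector $u$, let $\Phi_m(u)=\max_{|I|\le m}\sum_{i\in I}u_i$.

**Definition 3 (Recovery).** The best probability of naming the input word within $m$ guesses, given the output of $K$, is
$$\mathrm{Rec}_m(K;w,p)=\int\Phi_m\big(p_1k_y(w_1),\dots,p_Vk_y(w_V)\big)\,d\mu(y).$$
We use the same formula for nonnegative weights $p$ that do not sum to 1.

Thus $\mathrm{Rec}_1$ is the expected fraction of a text that survives unchanged under the best rounding. For the uniform prior and Laplace noise, the best rounding is the nearest-word rule of [7].

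### 2.1 The Laplace mechanism

Let $\ell_\epsilon(z)=c_n\epsilon^ne^{-\epsilon\|z\|}$ be the Laplace density on $\mathbb R^n$. The mechanism $\mathrm{Lap}_\epsilon$ maps $x$ to $x+Z$ with $Z\sim\ell_\epsilon$. It is isotropic and $\epsilon$-private. Put
$$\kappa_n=\frac{\sqrt\pi\,\Gamma(\frac{n+1}2)}{\Gamma(\frac n2)},\qquad\text{so that }\kappa_n\le\sqrt{\pi n/2}\text{ and }\kappa_n\sim\sqrt{\pi n/2}.$$
The following facts are standard.

**Lemma 2.** Let $Z\sim\ell_\epsilon$.

(a) $\|Z\|$ has mean $n/\epsilon$ and variance $n/\epsilon^2$.

(b) $Z$ has the law of $\sigma G$, where $G$ is a standard Gaussian vector and $\epsilon^2\sigma^2\sim\chi^2_{n+1}$ is independent of $G$.

(c) The coordinate $Z_1$ has a continuous density, whose value at 0 is $\epsilon/(2\kappa_n)$.

(d) For $0<s\le1$, $Z/s$ has the law of $Z$ plus an independent vector.

*Proof.* The radius has a Gamma distribution, which gives (a). Part (b) is the identity $\int_0^\infty t^{-1/2}e^{-t/2-r^2/(2t)}dt=\sqrt{2\pi}\,e^{-r}$. For (c), compute $\mathbb E[1/(\sigma\sqrt{2\pi})]$. Gamma laws are self-decomposable, so $\sigma^2/s^2$ has the law of $\sigma^2$ plus an independent nonnegative variable. This gives (d). ∎

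For an example, take two equally likely words at a small distance $d$, in direction $\theta$. By (c), Laplace noise recovers the word with probability
$$\tfrac12+\frac{\epsilon d}{4\kappa_n}+o(d).\tag{1}$$
A mechanism that releases only the first coordinate, with one-dimensional Laplace noise, achieves $\frac12+\epsilon d|\theta_1|/4+o(d)$. If the words lie along the first axis, its advantage is $\kappa_n$ times larger, which is about 22 for $n=300$. For a random direction, however, $\mathbb E|\theta_1|=1/\kappa_n$, and the first-order gain disappears.

## 3 Euclidean Privacy and Random Placements

There is no uniform distribution on translations, so we use a widely spread one. A *$\delta$-random placement* of $w$ is $a+Uw$, where $U$ is a random rotation and $a\sim\ell_\delta$ is independent of it.

**Theorem 1 (Optimality of Laplace noise).** Let $K$ be $\epsilon$-private on $\mathbb R^n$, with any output space. For every vocabulary $w$, weights $p$, $m\ge1$ and $\delta>0$, a $\delta$-random placement satisfies
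$$\mathbb E\,\mathrm{Rec}_m(K;a+Uw,p)\le e^{\delta(R+n/\epsilon)}\,\mathrm{Rec}_m(\mathrm{Lap}_\epsilon;w,p),\tag{2}$$
where $R=\max_i\|w_i\|$. Consequently
$$\max_K\ \inf_{a,U}\ \mathrm{Rec}_m(K;a+Uw,p)=\mathrm{Rec}_m(\mathrm{Lap}_\epsilon;w,p),$$
and every isotropic $K$ has $\mathrm{Rec}_m(K;w,p)\le\mathrm{Rec}_m(\mathrm{Lap}_\epsilon;w,p)$.

We derive this from an inequality about a single regular function. For integrable $k$ and $x=(x_1,\dots,x_V)$, define
$$J_k(x,p)=\int_{\mathbb R^n}\Phi_m\big(p_1k(a+x_1),\dots,p_Vk(a+x_V)\big)\,da.$$
Since $\ell_\epsilon$ is even, $J_{\ell_\epsilon}(w,p)=\mathrm{Rec}_m(\mathrm{Lap}_\epsilon;w,p)$.

**Theorem 2 (Comparison).** If $k$ is integrable and $\epsilon$-regular, then for all $x$ and all $p\ge0$,
$$\mathbb E_U\,J_k(Ux,p)\le J_{\ell_\epsilon}(x,p)\int k.$$

No symmetry or concavity of $k$ is assumed.

*Proof (Sketch).* The complete argument is in App. A.1. Take $\epsilon=1$, and regard word $i$ as the point $(x_i,\ln p_i)$ of Minkowski space. Regularity says that the gradient $(\nabla\ln k,1)$ of its log-weight lies in the light cone.

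We construct a second-order differential operator $\mathcal L$ on configurations of $V$ such points. The light-cone condition gives $\mathcal LJ_k\ge0$ for every $k$, while $\mathcal LJ_{\ell_1}=0$; both statements are made precise by smoothing. Up to lower-order terms, $\mathcal L$ is a sum of second derivatives along a dilation and the Lorentz boosts, minus second derivatives along the rotations. Averaging over $U$ removes the negative part, and a maximum principle then applies. ∎

*Proof of Thm. 1.* Take $k_y$ from Lem. 1 and put $h_y=\ell_\delta k_y$. This function is $(\epsilon+\delta)$-regular. Also $\iint h_y(a)\,da\,d\mu(y)=1$, so $h_y$ is integrable for almost every $y$. Since $\ell_\delta(a)\le e^{\delta R}\ell_\delta(a+Uw_i)$, and $\Phi_m$ is monotone and homogeneous, Thm. 2 gives
$$\mathbb E\,\mathrm{Rec}_m(K;a+Uw,p)\le e^{\delta R}\int\mathbb E_UJ_{h_y}(Uw,p)\,d\mu(y)\le e^{\delta R}J_{\ell_{\epsilon+\delta}}(w,p).$$
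Now $\ell_{\epsilon+\delta}\le(1+\delta/\epsilon)^n\ell_\epsilon$ yields (2). The other claims follow by letting $\delta\to0$, because the recovery probability of an isotropic mechanism does not depend on the placement. ∎

### 3.1 Application to Text Documents

For bags $b=\langle x_1,\dots,x_N\rangle$ and $b'=\langle x'_1,\dots,x'_N\rangle$, the Earth Mover's metric is
$$E(b,b')=\frac1N\min_\varsigma\sum_j\|x_j-x'_{\varsigma(j)}\|,$$
where $\varsigma$ ranges over permutations. A mechanism on bags is *$\epsilon NE$-private* if it satisfies Def. 2 with $NE(b,b')$ in place of $\|x-x'\|$. Let $K^\star$ apply $K$ independently to each element of a bag. By [7, Thm. 1], $K^\star$ is $\epsilon NE$-private whenever $K$ is $\epsilon$-private.

A general $\epsilon NE$-private mechanism may process the words jointly. We show that this does not help in the following model. A *template* consists of $N$ vocabularies $w^1,\dots,w^N$, such as sets of synonyms, with priors $p^1,\dots,p^N$. A document is the bag formed by choosing one word from each, independently. Let $\mathrm{Rec}(M)$ be the best probability of recovering all $N$ choices from the output of $M$.

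**Theorem 3.** Give the $N$ vocabularies of a template independent $\delta$-random placements. Every $\epsilon NE$-private mechanism $M$ on bags of $N$ vectors of $\mathbb R^n$ satisfies
$$\limsup_{\delta\to0}\mathbb E\,\mathrm{Rec}(M)\ \le\ \prod_{j=1}^N\mathrm{Rec}_1(\mathrm{Lap}_\epsilon;w^j,p^j)\ =\ \lim_{\delta\to0}\mathbb E\,\mathrm{Rec}(\mathrm{Lap}^\star_\epsilon).$$

*Proof.* We have $NE(b,b')\le\sum_j\|x_j-x_j'\|$. So Lem. 1 gives densities $k_y(x_1,\dots,x_N)$ that are $\epsilon$-regular in each argument. For each $y$, define
$$h_0(a)=k_y(a)\prod_j\ell_\delta(a_j),\qquad h_j(a)=\max_i\ p^j_i\,h_{j-1}(a_1,\dots,a_j+U_jw^j_i,\dots,a_N).$$
Each $h_j$ is $(\epsilon+\delta)$-regular in each argument, and involves only the rotations $U_1,\dots,U_j$. Applying Thm. 2 in the $j$th argument gives
$$\mathbb E\int h_j\le\mathrm{Rec}_1(\mathrm{Lap}_{\epsilon+\delta};w^j,p^j)\ \mathbb E\int h_{j-1}.$$
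If $R$ bounds the norms of all the words, then $\mathbb E\,\mathrm{Rec}(M)\le e^{\delta NR}\int(\mathbb E\int h_N)\,d\mu$, as before. Since $\iint h_0=1$, letting $\delta\to0$ gives the inequality.

For $\mathrm{Lap}^\star_\epsilon$, assign each output vector to the nearest $a_j$. As $\delta\to0$, this restores the order of the words with probability tending to 1. Guessing each word separately then attains the product. ∎

### 3.2 Further properties

**Corollary 1 (Shannon information).** Let $K$ be $\epsilon$-private on $\mathbb R^n$, and fix $w$ and a prior $p$. Average the mutual information between word and output over a $\delta$-random placement. As $\delta\to0$, the upper limit of this average is at most the mutual information for $\mathrm{Lap}_\epsilon$.

*Proof.* For $s>1$, take independent $\zeta_i$ with $\Pr[\zeta_i\le t]=e^{-t^{-s}}$. Then $\max_i\zeta_iu_i$ has the law of $\|u\|_s\zeta_1$, and $\mathbb E\zeta_1<\infty$. Apply (2) with $m=1$ and weights $p_i\zeta_i$, and average over $\zeta$. Writing $q$ and $q'$ for the posteriors under $K$ and $\mathrm{Lap}_\epsilon$, we obtain
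$$\limsup_{\delta\to0}\mathbb E\|q\|_s\le\mathbb E\|q'\|_s.$$
As $s\downarrow1$, the Rényi entropy $H_s(q)=\frac s{1-s}\ln\|q\|_s$ increases to the Shannon entropy $H(q)$, uniformly in $q$ by Dini's theorem. Hence $(1-\|q\|_s)/(s-1)\to H(q)$ uniformly, and $\liminf_{\delta\to0}\mathbb EH(q)\ge\mathbb EH(q')$. ∎

**Corollary 2 (A kinematic inequality).** For nonempty compact $A\subset\mathbb R^n$, put $\Omega(A)=c_n\int e^{-\mathrm{dist}(z,A)}dz$. Then, for all nonempty compact $A$ and $B$,
$$\mathbb E_U\,\Omega(A+UB)\le\Omega(A)\,\Omega(B).$$

*Proof.* For finite $B$, apply Thm. 2 with $k=c_ne^{-\mathrm{dist}(\cdot,A)}$, the points of $-B$, unit weights and $m=1$. The general case follows because $\ln\Omega$ is 1-Lipschitz for the Hausdorff distance. ∎

## 4 Utility Bounds

In [7], utility is measured by the Earth Mover's distance between input and output. Let $Q$ be a mechanism from a vocabulary to itself. The *error* of $Q^\star$ on documents of $N$ words is
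$$\max_b\ \mathbb E\,E(b,Q^\star(b))=\max_i\ \mathbb E\|Q(w_i)-w_i\|.$$
Here "$\le$" follows by matching each word to its replacement, and "$\ge$" by taking $N$ copies of one word.

For an oblivious $K$, let $\mathcal E_V(K)$ be the supremum over $V$-word vocabularies of the infimum over roundings of this error, where $Q$ is $K$ followed by the rounding.

**Theorem 4.**

(i) For all $n$ and $V$, we have $\mathcal E_V(\mathrm{Lap}_\epsilon)\le(2\sqrt{\ln V}+8)\sqrt n/\epsilon$. With nearest-word rounding the error is at most $2\sqrt{2(n+1)\ln V}/\epsilon$.

(ii) If $V\to\infty$ and $\ln V=o(n)$, then $\mathcal E_V(K)\ge(2-o(1))\sqrt{n\ln V}/\epsilon$, uniformly over oblivious $\epsilon$-private $K$.

(iii) Suppose the words form a regular simplex. In the worst case over placements, no oblivious $\epsilon$-private $K$ with any rounding has smaller error than $\mathrm{Lap}_\epsilon$ with nearest-word rounding.

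*Proof (Sketch).* When the words are nearly equidistant, the error is determined by the recovery probability, so Thm. 1 gives the lower bounds. For (i), we relate the error to the rate at which mutual information grows as the vocabulary is dilated. Full proofs are in App. A.2. ∎

In the regime of (ii), therefore, changing the oblivious noise and the rounding improves the worst-case error of Algorithm 2 of [7] by a factor of at most $\sqrt2+o(1)$.

One might hope that Thm. 1 also holds for expected distance, prior by prior. It does not.

**Proposition 1.** There are four words in $\mathbb R^2$ and a prior with the following property. For all small $\epsilon$, some isotropic $\epsilon$-private mechanism has strictly smaller expected distance between input and output word than $\mathrm{Lap}_\epsilon$, when both are rounded optimally.

The construction is in App. A.2.

## 5 Mechanisms Tailored to the Vocabulary

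The exponential mechanism [19] outputs $w_j$ with probability proportional to $e^{-\epsilon\|w_i-w_j\|/2}$. Its error is at most $2\ln V/\epsilon$, because its entropy is at most $\ln V$ and its normalising sum is at least 1. So in the regime of Thm. 4(ii), obliviousness costs a factor of at least $(1-o(1))\sqrt{n/\ln V}$ in worst-case error. For recovery, we can bound the cost on each vocabulary separately.

**Theorem 5.** For every vocabulary $w$ in $\mathbb R^n$, prior $p$, and tailored $\epsilon$-private mechanism $K$,
$$\mathrm{Rec}_1(K;w,p)\le\mathrm{Rec}_1(\mathrm{Lap}_{\lambda\epsilon};w,p)\qquad\text{whenever }\lambda\ge2\kappa_n.$$
For each $\lambda<\kappa_n$, the inequality fails on some two-word vocabulary.

*Proof.* By Lem. 2(d) we may take $\lambda=2\kappa_n$. By post-processing we may assume that $K$ outputs its best guess. Put $q_i=K(w_i)\{i\}$ and $d_{ij}=\|w_i-w_j\|$. Privacy gives
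$$\sum_jq_je^{-\epsilon d_{ij}}\le\sum_jK(w_i)\{j\}=1\qquad\text{for every }i.\tag{3}$$

Let $Z\sim\ell_{\lambda\epsilon}$. The function $t\mapsto\Pr[Z_1>t]$ is log-concave, by Prékopa's theorem. At 0 it has value $\frac12$ and, by Lem. 2(c), derivative $-\epsilon$. Hence it is at most $\frac12e^{-2\epsilon t}$.

Let $A_i=\{(z,t):0<t<p_i\ell_{\lambda\epsilon}(z-w_i)\}$. Then $|A_i|=p_i$, and $|\bigcup_iA_i|=\mathrm{Rec}_1(\mathrm{Lap}_{\lambda\epsilon};w,p)$. Splitting $\mathbb R^n$ along a hyperplane bisecting $w_i$ and $w_j$ gives
$$|A_i\cap A_j|\le(p_i+p_j)\Pr[Z_1>d_{ij}/2]\le\tfrac12(p_i+p_j)e^{-\epsilon d_{ij}}.$$
With $f=\sum_iq_i1_{A_i}$ we have $1_{\bigcup A_i}\ge2f-f^2$. Integrating and using (3),
$$\Big|\bigcup_iA_i\Big|\ge2\sum_ip_iq_i-\sum_ip_iq_i\sum_jq_je^{-\epsilon d_{ij}}\ge\sum_ip_iq_i=\mathrm{Rec}_1(K;w,p).$$

For the last claim, take two equally likely words at distance $d\to0$. Randomised response succeeds with probability $e^{\epsilon d}/(1+e^{\epsilon d})=\frac12+\epsilon d/4+o(d)$. If $\lambda<\kappa_n$, this exceeds (1) with $\lambda\epsilon$ in place of $\epsilon$. ∎

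## 6 Related Work

**Universal optimality.** The closest results are one-dimensional. Ghosh, Roughgarden and Sundararajan [11] proved that the geometric mechanism is optimal for counting queries, for every prior and every monotone loss. Fernandes, McIver and Morgan [8] proved a continuous counterpart for the Laplace mechanism. These results need no averaging, and they cover distance losses. Brenner and Nissim [4] showed that universal optimality fails for sums and histograms, and [9] studies the question for general metrics. We know of no earlier result that gives optimality for every prior and every vocabulary in Euclidean dimension $n\ge2$.

**Optimal noise in higher dimensions.** Koufogiannis, Han and Pappas [16] showed that Laplace noise minimises mean squared error among additive, input-independent noises. Wei, Bienstock and Polychroniadou [21] study the asymptotic optimality of Gaussian noise under approximate privacy. Those criteria measure the size of the noise, whereas ours measures what a decoder can infer when it knows the vocabulary and the prior.

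**Text document privacy.** Perturbing and rounding embeddings is due to [7]; see also [10]. Asghar et al. [2] analysed this mechanism and identified $\sqrt n/\epsilon$ as the scale of the noise along one direction. Thm. 4 shows that no oblivious mechanism avoids that scale. Mechanisms fitted to a given metric space are studied in [3, 14], and Earth Mover's privacy is developed further in [15]. Constraints of the form (3) underlie the tight-constraints mechanisms of [6].

**Techniques.** Comparing two quantities through the sign of mixed second derivatives follows Slepian [20] and Gordon [12]. The first part of Lem. A3 is a form of the dominant energy condition of relativity. For convex sets, Cor. 2 follows from the classical rotation mean formula; Lotz and Tropp [18] study the corresponding distance integrals. The proof of Thm. 4(i) adapts to Laplace noise the relation between information and estimation error of Guo, Shamai and Verdú [13]. The weighted second-moment bound in Thm. 5 is classical [17].

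## 7 Conclusions

Among vocabulary-oblivious mechanisms, the noise step of [7] cannot be improved for word recovery in the worst case over placements. When $V\to\infty$ and $\ln V=o(n)$, it also attains the best leading constant for word-by-word Earth Mover's error. Larger gains at the word level require the noise to depend on the vocabulary, and for recovery that dependence is worth at most a factor $2\kappa_n$ in $\epsilon$.

We have not located the exact factor within $[\kappa_n,2\kappa_n]$. Thm. 3 assumes independent word choices and independent placements, and we make no claim about joint mechanisms without those assumptions.

## Appendix A

### A.1 Proofs Omitted from §3

We prove Thm. 2. By rescaling, assume $\epsilon=1$ and $\int k=1$, and write $\ell=\ell_1$.

We first smooth $\Phi_m$. Let $\zeta_1,\dots,\zeta_V$ be independent, with a fixed smooth density supported in $[-1,1]$. For $0<\tau\le1$ and $t\in\mathbb R^V$, put
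$$\phi^0(t)=\Phi_m(e^{t_1},\dots,e^{t_V}),\qquad\phi(t)=\mathbb E\,\phi^0(t+\tau\zeta),\qquad S(t)=\sum_ie^{t_i}.$$
Subscripts on $\phi$ denote partial derivatives.

**Lemma A1.** The function $\phi$ is smooth, and:

(a) $\phi(t+s\mathbf 1)=e^s\phi(t)$, and $e^{-\tau}\phi^0\le\phi\le e^\tau\phi^0$;

(b) its derivatives of order $r\ge1$ are bounded by $C_r\tau^{1-r}S$, with $C_r$ independent of $\tau$;

(c) for $i\ne j$ we have $\phi_{ij}\le0$, and $\phi_{ij}(t)=0$ if $|t_i-t_j|>2\tau$.

*Proof.* Part (a) follows from homogeneity and monotonicity. For (b), $\phi^0$ is locally Lipschitz with $0\le\partial_i\phi^0\le e^{t_i}$. Put one derivative on $\phi^0$ and the others on the smoothing density.

For (c), use the formula
$$\Phi_m(u)=\int_0^\infty\min\big(m,\#\{l:u_l>v\}\big)\,dv.$$
Fix all coordinates other than $u_i$ and $u_j$. The integrand is a function of $u_i$ plus a function of $u_j$, except at levels $v$ exceeded by exactly $m-1$ of the fixed coordinates. At those levels there is an extra term $-1[\min(u_i,u_j)>v]$. Hence
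$$\phi^0=A(t_i)+A(t_j)-B(\min(t_i,t_j))$$
with $B$ nondecreasing. The mixed differences of this function are nonpositive, and they vanish on rectangles that miss the diagonal $t_i=t_j$. Averaging over $\zeta$ gives (c). ∎

A *configuration* is a tuple $\xi=(\xi_1,\dots,\xi_V)$ with $\xi_i=(x_i,c_i)\in\mathbb R^{n+1}$. We identify it with $(x,p)$, where $p_i=e^{c_i}$. Define
$$F_k(\xi)=\int\phi(t(a))\,da,\qquad t_i(a)=c_i+\ln k(a+x_i).$$
The gradient $\nu=\nabla\ln k$ exists almost everywhere, and $\|\nu\|\le1$. Put $g_i(a)=(\nu(a+x_i),1)$.

**Lemma A2.** $F_k$ is $C^2$. Its derivatives of order at most two are bounded by $C_\tau\sum_ip_i$, with $C_\tau$ independent of $k$. For $i\ne j$,
$$\frac{\partial^2F_k}{\partial\xi_i\,\partial\xi_j}=\int\phi_{ij}(t(a))\,g_ig_j^{\mathsf T}\,da.$$

*Proof.* Let $\chi$ be smooth with $|\chi|$ and $\|\nabla\chi\|$ bounded by a multiple of $S$, and let $h$ be bounded and measurable. Locally uniformly in $\xi$, $S(t(a))$ is at most a constant times $k(a)$. Since $\ln k$ is Lipschitz, dominated convergence shows that $\int\chi(t(a))h(a)\,da$ has $\xi_j$-gradient $\int\chi_j(t(a))\,g_j\,h(a)\,da$. This gradient is continuous in $\xi$, because $x\mapsto\nu(\cdot+x)$ is continuous in $L^1(k\,da)$.

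Taking $\chi=\phi$ and $h=1$ gives $\nabla_{\xi_i}F_k=\int\phi_i(t(a))\,g_i\,da$. Now substitute $a\mapsto a-x_i$. The factor $g_i$ becomes $(\nu(a),1)$, which does not depend on $\xi$. The integral is therefore of the form just treated, evaluated at the configuration $(x_j-x_i,c_j)_j$. A second application, with $\chi=\phi_i$, gives all the claims. ∎

Let $\eta=\mathrm{diag}(\eta_1,\dots,\eta_{n+1})=\mathrm{diag}(1,\dots,1,-1)$, and write $[u,v]=u^{\mathsf T}\eta v$. For a $C^2$ function $G$ of configurations, put $M_{ij}=\partial^2G/\partial\xi_i\partial\xi_j$ and $\xi_{ij}=\xi_i-\xi_j$. Define
$$\mathcal LG=\sum_{i<j}\Big([\xi_{ij},\xi_{ij}]\operatorname{tr}(\eta M_{ij})-2\,\xi_{ij}^{\mathsf T}M_{ij}\,\xi_{ij}\Big).\tag{4}$$

**Lemma A3.** For every 1-regular probability density $k$, we have $\mathcal LF_k\ge0$. For the Laplace density, $\mathcal LF_\ell\le C\tau\sum_ip_i$, with $C$ independent of $\tau$ and $\xi$.

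*Proof.* By Lem. A1(c) and Lem. A2,
$$\mathcal LF_k=\sum_{i<j}\int|\phi_{ij}(t(a))|\,T_{ij}(a)\,da.$$
Here, writing $\xi_{ij}=(x,c)$, $v=\nu(a+x_i)$ and $v'=\nu(a+x_j)$,
$$T_{ij}=(\|x\|^2-c^2)(1-v\cdot v')+2(x\cdot v+c)(x\cdot v'+c).$$
Put $q=\|x\|^2-c^2$ and $s=x\cdot v+c$. Then $T_{ij}=A+b\cdot v'$, where $A=q+2sc$ and $b=2sx-qv$. Since $\|v\|\le1$,
$$A=\|x\|^2+c^2+2c\,x\cdot v\ge0,\qquad A^2-\|b\|^2=q^2(1-\|v\|^2)\ge0.$$
Since $\|v'\|\le1$, it follows that $T_{ij}\ge A-\|b\|\ge0$.

Now take $k=\ell$, so that $\nu(y)=-y/\|y\|$. Put
$$r=\|a+x_i\|,\qquad r'=\|a+x_j\|,\qquad\omega=1-v\cdot v',\qquad\Delta=t_i-t_j=c-r+r'.$$
From $x=r'v'-rv$ we get
$$x\cdot v+c=\Delta-r'\omega,\qquad x\cdot v'+c=\Delta+r\omega,\qquad\|x\|^2-c^2=2rr'\omega-\Delta^2-2\Delta(r-r').$$
Substituting these gives
$$T_{ij}=(2-\omega)\,\Delta^2.$$
By Lem. A1, wherever $\phi_{ij}\ne0$ we have $T_{ij}\le8\tau^2$ and $|\phi_{ij}|\le C_2S/\tau$. Finally, $\int S(t(a))\,da=\sum_ip_i$. ∎

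Call $G$ *covariant* if $G(a+Ux,\,c+s\mathbf 1)=e^sG(x,c)$ for all $a\in\mathbb R^n$, $U\in SO(n)$ and $s\in\mathbb R$.

**Lemma A4 (Maximum principle).** Let $G$ be covariant and $C^2$, with $G\le0$ everywhere and $G(\xi)=0$. Then $\mathcal LG(\xi)\le0$.

*Proof.* The Hessian form $\mathcal H(u)=\sum_{i,j}u_i^{\mathsf T}M_{ij}u_j$ at $\xi$ is negative semidefinite. By covariance, every point in the orbit of $\xi$ is a maximum, so $\nabla G$ vanishes along the orbit. Hence every tangent vector to the orbit lies in the kernel of the Hessian.

The vectors $(u,\dots,u)$ with $u\in\mathbb R^{n+1}$ are tangent, so $\sum_jM_{ij}=0=\sum_iM_{ij}$. Write (4) as half the sum over all $i,j$, and expand $\xi_{ij}$. Terms whose coefficient depends on only one of $i,j$ cancel. This leaves
$$\mathcal LG=\sum_{i,j}\Big(\xi_i^{\mathsf T}M_{ij}\xi_j+\xi_j^{\mathsf T}M_{ij}\xi_i-[\xi_i,\xi_j]\operatorname{tr}(\eta M_{ij})\Big).\tag{5}$$

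For coordinates $\alpha<\beta$, define $A_{\alpha\beta}u=\eta_\alpha u^\alpha e_\beta-\eta_\beta u^\beta e_\alpha$, where $(e_\alpha)$ is the standard basis. For any matrix $M$,
$$(A_{\alpha\beta}u)^{\mathsf T}M(A_{\alpha\beta}v)=u^\alpha v^\alpha M^{\beta\beta}+u^\beta v^\beta M^{\alpha\alpha}-\eta_\alpha\eta_\beta\big(u^\alpha v^\beta M^{\beta\alpha}+u^\beta v^\alpha M^{\alpha\beta}\big).$$
Multiplying by $\eta_\alpha\eta_\beta$ and summing gives
$$\sum_{\alpha<\beta}\eta_\alpha\eta_\beta\,(A_{\alpha\beta}u)^{\mathsf T}M(A_{\alpha\beta}v)=[u,v]\operatorname{tr}(\eta M)-v^{\mathsf T}Mu.$$
Let $A_{\alpha\beta}$ act on each point of $\xi$. Then (5) becomes
$$\mathcal LG=\mathcal H(\xi)+\sum_{\alpha\le n}\mathcal H(A_{\alpha,n+1}\xi)-\sum_{\alpha<\beta\le n}\mathcal H(A_{\alpha\beta}\xi).$$
For $\alpha<\beta\le n$, the vector $A_{\alpha\beta}\xi$ is an infinitesimal rotation of $\xi$, so the last sum is zero. The remaining terms are nonpositive. ∎

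*Proof of Thm. 2.* Put $D(x,p)=\mathbb E_UJ_k(Ux,p)-J_\ell(x,p)$. This function is continuous, homogeneous in $p$, and invariant under translations of $x$. It vanishes when all the $x_i$ coincide, and in particular when $V=1$. We prove $D\le0$ by induction on $V$.

Suppose instead that $D=3\gamma>0$ at some point with $\sum_ip_i=1$. Let
$$\mathcal C=\Big\{(x,p):\ x_1=0,\ \ p\ge0,\ \ \sum_ip_i=1,\ \ D(x,p)\ge\gamma\Big\}.$$
On $\mathcal C$ the $x_i$ do not all coincide. Also every $p_i$ is positive there, since otherwise we could delete word $i$ and apply the induction hypothesis.

*The set $\mathcal C$ is compact.* It is closed, so suppose that it contains an unbounded sequence. After passing to a subsequence, the $x_i$ stay bounded for $i$ in a proper subset $I\ni1$, and tend to infinity for $i\notin I$. Since $\Phi_m(u)\le\Phi_m(u_I)+\Phi_m(u_{I^c})$, the induction hypothesis gives
$$\mathbb E_UJ_k(Ux,p)\le J_\ell(x_I,p_I)+J_\ell(x_{I^c},p_{I^c}).$$
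Let $B$ be the ball about 0 of radius $\frac12\min_{i\notin I}\|x_i\|$. In the integral defining $J_\ell(x,p)$, keep only the words of $I$ on $B$, and only the other words off $B$. This gives
$$J_\ell(x,p)\ge J_\ell(x_I,p_I)+J_\ell(x_{I^c},p_{I^c})-\sum_{i\in I}\int_{B^c}\ell(a+x_i)\,da-\sum_{i\notin I}\int_B\ell(a+x_i)\,da.$$
Both sums tend to zero. So $\limsup D\le0$ along the sequence, which contradicts $D\ge\gamma$.

*A strict perturbation.* Let $P=(\sum_ip_i^2)^{1/2}$. For $i\ne j$ we have $\partial_{c_i}\partial_{c_j}P=-p_i^2p_j^2/P^3$, so
$$\mathcal LP=\sum_{i<j}\frac{p_i^2p_j^2}{P^3}\Big(\|x_i-x_j\|^2+(c_i-c_j)^2\Big).$$
By compactness, $\mathcal LP\ge\rho$ on $\mathcal C$ for some $\rho>0$.

Put $D_\tau=\mathbb E_UF_{k\circ U}-F_\ell$. Since $F_{k\circ U}(x,c)=F_k(Ux,c)$, this function is covariant, and it is $C^2$ by Lem. A2. When $\sum_ip_i=1$, Lem. A1(a) and Lem. A3 give
$$|D_\tau-D|\le2(e^\tau-1),\qquad\mathcal LD_\tau\ge-C\tau.$$
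Choose $\tau$ so that $2(e^\tau-1)\le\gamma/3$ and $C\tau<\gamma\rho$.

*The contradiction.* Consider $D_\tau+\gamma P$ on the configurations with $x_1=0$ and $\sum_ip_i=1$. It is at least $8\gamma/3$ at some point, and it is below $7\gamma/3$ outside $\mathcal C$. It therefore attains its maximum $\mu_0$ at some $\xi\in\mathcal C$.

The covariant function $G=D_\tau+\gamma P-\mu_0\sum_ip_i$ is then nonpositive everywhere and zero at $\xi$. Since $\mathcal L(\sum_ip_i)=0$, we have $\mathcal LG(\xi)\ge\gamma\rho-C\tau>0$. This contradicts Lem. A4. ∎

### A.2 Proofs Omitted from §4

*Proof of Thm. 4(i).* Let $Z\sim\ell_\epsilon$. Suppose that $w_j\ne w_i$ is the nearest word to $w_i+Z$. Then $\|w_j-w_i\|\le2Z\cdot u_j$, where $u_j$ is the unit vector from $w_i$ towards $w_j$. Put $u_j=0$ when $w_j=w_i$. By Lem. 2(b), the error of nearest-word rounding is at most
$$2\,\mathbb E\sigma\ \mathbb E\max_jG\cdot u_j\le2\,\frac{\sqrt{n+1}}\epsilon\,\sqrt{2\ln V}.$$

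We turn to the best rounding. The vectors of per-word errors achieved by randomised roundings form a convex set. By the minimax theorem, it is enough to fix a prior $p$ and bound the least expected distance under $p$. Write that distance as $t\sqrt n/\epsilon$.

Draw $i\sim p$, and put $Y=sw_i+Z$ for $0\le s\le1$. The mutual information between $i$ and $Y$ is
$$I(s)=\mathbb E\Big[\ln\ell_\epsilon(Z)-\ln\sum_lp_l\,\ell_\epsilon\big(Z+s(w_i-w_l)\big)\Big].$$
It is Lipschitz in $s$, with $I(0)=0$ and $I(1)\le\ln V$.

Given $Y$, draw $j$ from the posterior, independently of $i$, and put $Z'=Y-sw_j$. The pair $(Z,Z')$ is exchangeable. Let $r,r'$ be the two norms and $\theta$ the angle between the two vectors. Differentiating under the expectation, and using $s(w_i-w_j)=Z'-Z$, we get
$$sI'(s)=\epsilon\,\mathbb E\,\frac{Z'\cdot(Z'-Z)}{r'}=\epsilon\,\mathbb E[r'-r\cos\theta]=\epsilon\,\mathbb E[r(1-\cos\theta)].$$
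Also $\|Z-Z'\|\le|r-r'|+\sqrt{2rr'(1-\cos\theta)}$. So Lem. 2(a) and Cauchy–Schwarz give
$$s\,\mathbb E\|w_i-w_j\|\le\frac{2\sqrt n}\epsilon+\frac{\sqrt{2ns\,I'(s)}}\epsilon.$$

By Lem. 2(d), $Y$ can be simulated from the output of $\mathrm{Lap}_\epsilon$. So returning $w_j$ is a rounding, and $\mathbb E\|w_i-w_j\|\ge t\sqrt n/\epsilon$. It follows that
$$2sI'(s)\ge(st-2)_+^2\ge s^2t^2-4st.$$
Dividing by $2s$ and integrating over $(0,1]$ gives $\ln V\ge t^2/4-2t$. Hence $t\le8+2\sqrt{\ln V}$. ∎

*Proof of Thm. 4(ii).* There are unit vectors $u_1,\dots,u_V$ with $u_i\cdot u_j\le2\sqrt{(\ln V)/n}=o(1)$ for $i\ne j$. Indeed, for normalised random sign vectors, Hoeffding's inequality shows that each pair fails with probability at most $V^{-2}$. Fix $0<\lambda<1$, take the uniform prior, and put
$$w_i=Ru_i,\qquad R=\lambda\sqrt{2n\ln V}/\epsilon.$$

We claim that $\mathrm{Rec}_1(\mathrm{Lap}_\epsilon;w,p)\to0$. Reveal the scale $\sigma$ of Lem. 2(b) to the decoder, which can only help it. Let $\Lambda_i$ be the density of $\mathcal N(w_i,\sigma^2I)$ relative to $\mathcal N(0,\sigma^2I)$, and let $t=R/\sigma$. We have
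$$\max_i\Lambda_i\le V^\lambda+\sum_i\Lambda_i1[\Lambda_i>V^\lambda].$$
Taking expectations under $\mathcal N(0,\sigma^2I)$ and dividing by $V$, the success probability is at most
$$V^{\lambda-1}+\Pr\big[t^2/2+tG_1>\lambda\ln V\big].$$
Since $t^2/(2\ln V)\to\lambda^2<\lambda$ in probability, the claim follows.

By Thm. 1, every oblivious $K$ has a placement of $w$ on which its recovery probability is at most twice that of $\mathrm{Lap}_\epsilon$. On that placement, every rounding returns a wrong word with probability $1-o(1)$. Each wrong word is at distance at least $(\sqrt2-o(1))R$, so
$$\mathcal E_V(K)\ge(2\lambda-o(1))\sqrt{n\ln V}/\epsilon.$$
Since $\lambda<1$ was arbitrary, (ii) follows. ∎

*Proof of Thm. 4(iii).* Let $d$ be the edge length and $p$ the uniform prior. By symmetry, Laplace noise with nearest-word rounding has error $d(1-\mathrm{Rec}_1(\mathrm{Lap}_\epsilon;w,p))$ at every word. On the placement $a+Uw$, any rounding of $K$ has error at least $d(1-\mathrm{Rec}_1(K;a+Uw,p))$. Take the supremum over placements and apply Thm. 1. ∎

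*Proof of Prop. 1.* Let $h=1/100$ and $s=\sqrt{1+h^2}-1$. Take the words
$$w_0=(0,0),\qquad w_1=(0,h),\qquad w_\pm=(\pm1,0),$$
with weights $0$, $2s/h$, $1$ and $1$ respectively. The prior is proportional to these weights.

With no observation, the outputs $w_0$ and $w_1$ both have weighted cost $2+2s$, while $w_\pm$ cost strictly more. Likelihood ratios between words lie in $[e^{-2\epsilon},e^{2\epsilon}]$. So for small $\epsilon$, an optimal rounding of any $\epsilon$-private mechanism uses only $w_0$ and $w_1$. Its weighted cost is $2+2s-\frac s2B$, where
$$B=\int\big|2k_y(w_1)-k_y(w_+)-k_y(w_-)\big|\,d\mu(y).$$

For Laplace noise, rescale by $\epsilon$ and expand to first order in $L^1$. This gives
$$B=2h\epsilon\int|\partial_2\ell_1|+o(\epsilon)\le0.02\,\epsilon+o(\epsilon).$$

Now let $K$ output a unit vector $\theta$ and a phase $\varphi$, with density
$$1+\lambda\cos(\theta\cdot x+\varphi),\qquad\lambda=\epsilon/(1+\epsilon),$$
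relative to the uniform distribution. This mechanism is isotropic. It is $\epsilon$-private, because the gradient of its log-density has norm at most $\lambda/(1-\lambda)=\epsilon$. With expectations taken over uniform $(\theta,\varphi)$,
$$B=2\lambda\,\mathbb E\big|\cos(h\theta_2+\varphi)-\cos\theta_1\cos\varphi\big|\ge2\lambda\Big(\frac2\pi\,\mathbb E[1-\cos\theta_1]-h\Big).$$
Finally, $\mathbb E[1-\cos\theta_1]\ge\mathbb E[\theta_1^2/2-\theta_1^4/24]=15/64$, so $B>0.27\lambda$. For small $\epsilon$ this exceeds the value for Laplace noise, and $K$ has the smaller cost. ∎
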